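# Exact Exit-Time Analysis of Temporal Difference Learning with Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay entered deep reinforcement learning as a remedy for instability, yet its theory mostly bounds the average error of globally convergent algorithms. We study the exit time: the number of steps for which constant step-size temporal difference (TD) learning with a first-in-first-out buffer stays near a solution. We determine its exponential growth rate exactly, for nonlinear updates, Markovian data and behavior policies that change with the iterate, when the buffer size is at most of the order of the inverse step-size. The rate is the value of a control problem with one cost for distorting the data and another for distorting the mini-batches. For a fixed behavior policy and contractive updates, we also determine the rate for longer buffers and for fixed step-sizes. Finally, for a fixed behavior policy, we prove a finite-time bound with exponent of order $\min\{L/\alpha,(N+1/\alpha)/t_{\rm mix}\}$, where $\alpha$ is the step-size, $N$ the buffer size, $L$ the mini-batch size and $t_{\rm mix}$ the mixing time. This order cannot be improved.

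## 1 Introduction

Deep Q-learning (Mnih et al., 2015) relies on experience replay (Lin, 1992): recent transitions are kept in a queue, and each update uses a mini-batch drawn uniformly from it. A main reason given for this design was stability. Consecutive transitions are correlated, the current parameters shape the next data, and either effect can carry TD-learning (Sutton, 1988) away from a good solution.

Lim and Lee (2024) analyzed this scheme for tabular on-policy TD-learning. They split the noise into a mini-batch part and a buffer part, and bounded the limiting mean squared error by $O(L^{-1/2}+N^{-1/2})$. An average error says little about stability, however. Under a constant step-size, a rare run of unrepresentative updates can push the iterate far from the solution, and with nonlinear function approximation it need not return.

The aim of this paper is to find how long it takes until this happens. Writing $\tau$ for that time, we prove three results.

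1. If $\alpha\to0$, $N\to\infty$ and $\alpha N\to b<\infty$, then $\alpha\log\tau$ converges to the value of an explicit control problem (Theorem 3.5). The update may be nonlinear, and the behavior policy may depend on the iterate.
2. If $\alpha N\to\infty$, which includes the fixed step-size regime of Lim and Lee, the exponent separates into the cost of biasing the buffer and the cost of escaping under the biased buffer (Theorem 3.9). This result assumes a fixed behavior policy and contractive updates.
3. For a fixed behavior policy, a finite-time bound holds for all $N$ and $L$, with no condition linking $\alpha$ to the mixing time. Its exponent has the best possible order (Theorem 3.10).

Two thresholds emerge. A buffer much shorter than $1/\alpha$ never improves the exponent of online learning, whatever the mini-batch size. Beyond that length, the worst-case exponent grows in proportion to $N$ until $N$ is of order $Lt_{\rm mix}/\alpha$, where it saturates.

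### 1.1 Related works

**Experience replay.** The closest work is Lim and Lee (2024), whose algorithm and noise decomposition we adopt. Our analysis differs in three ways:

1. It concerns the whole trajectory over exponentially long times.
2. It has matching upper and lower bounds, so it also shows when replay is useless or harmful.
3. It covers nonlinear updates and feedback from the iterate to the data.

Szlak and Shamir (2021) give rates for tabular Q-learning with an unbounded buffer. Di-Castro et al. (2022) study the correlations of the replayed process and prove asymptotic convergence of an actor-critic method. Nagaraj et al. (2020), Agarwal et al. (2021) and Nakul et al. (2026) obtain error bounds for modified replay schemes. Fan et al. (2020) model replay by independent sampling, an idealization that Halgryn et al. (2026) relax. Liu and Zou (2018) describe the mean dynamics of replay by a differential equation with memory, of the kind that appears in (4) below.

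**Exit times of stochastic approximation.** Without replay, the large deviations theory is classical (Freidlin, 1978; Dupuis, 1988; Kifer, 2009; Freidlin and Wentzell, 2012). Azizian et al. (2024) apply it to stochastic gradient descent, and Li (2026) compares first exits of momentum methods under different samplers of a fixed data set. Lipshutz (2018) treats exit times of delay equations driven by Brownian noise. With replay, the past determines the law of the noise, including its support, and the memory may outlast the relaxation time of the iterate. We know of no earlier result that covers this case. Our proofs use the weak convergence method of Dupuis and Ellis (1997) and, for the finite-time bound, a block argument in the style of Borkar (2002).

## 2 Preliminaries

### 2.1 Markov chain

Let $P$ be an irreducible transition matrix on a finite set $\mathcal O$, with stationary law $\mu$. If $P$ is aperiodic, $t_{\rm mix}\ge1$ is the first time at which the chain is within total variation distance $1/4$ of $\mu$ from every start.

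Let $\mathcal P$ be the set of probability vectors on $\mathcal O$, and put $(m\otimes P)(o,o')=m(o)P(o,o')$. The Donsker–Varadhan rate of $m\in\mathcal P$ is

$$I(m)=\min\{\mathrm{KL}(\zeta\,\|\,m\otimes P):\ \zeta \text{ is a law on }\mathcal O^2\text{ with both marginals } m\}.$$

It is convex, lower semicontinuous, and zero only at $\mu$. It measures the cost per step of making the chain visit states with frequencies $m$ (Lemma A.2).

### 2.2 Markov decision process

Consider a finite Markov decision process with reward $R$ and discount factor $\gamma$. The behavior policy may depend on the learned parameter $\theta\in\mathbb R^d$. For fixed $\theta$, the realizable transitions $o=(s,a,s')$ form a Markov chain on a finite set $\mathcal O$. We denote its matrix, stationary law and rate by $P_\theta$, $\mu_\theta$ and $I_\theta$.

**Assumption 2.1.** The matrices $P_\theta$ are irreducible and have the same support. The logarithm of each positive entry is $\Lambda$-Lipschitz in $\theta$.

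Softmax policies with Lipschitz scores satisfy the support and Lipschitz conditions. The assumption gives

$$I_{\theta'}(m)\le I_\theta(m)+\Lambda|\theta-\theta'|, \tag{1}$$

and the same bound holds for $\mathrm{KL}(\zeta\|m\otimes P_\theta)$. We call the system *open loop* if $P_\theta=P$ does not depend on $\theta$.

### 2.3 Temporal difference learning

Let $F(\theta,o)$ be the update direction produced by the transition $o$, and write $F(\theta,\nu)=\sum_o\nu(o)F(\theta,o)$. Tabular TD-learning and Q-learning with a parametric function $Q_\theta$ correspond to

$$F(\theta,o)=\big(R(o)+\gamma\theta(s')-\theta(s)\big)e_s,\qquad F(\theta,o)=\big(R(o)+\gamma\max_{a'}Q_\theta(s',a')-Q_\theta(s,a)\big)\nabla Q_\theta(s,a).$$

**Assumption 2.2.** Each $F(\cdot,o)$ is $\Lambda$-Lipschitz in a norm $|\cdot|$. There is a point $\theta^*$ with $F(\theta^*,\mu^*)=0$, where $\mu^*=\mu_{\theta^*}$. For some $h\in(0,1]$ and $\lambda,\rho>0$, the map $\theta\mapsto\theta+hF(\theta,\mu^*)$ is $(1-h\lambda)$-Lipschitz on the ball $|\theta-\theta^*|\le\rho$.

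Tabular TD-learning and Q-learning satisfy this with the supremum norm and $h=1$. The contraction also holds, in a suitable norm, whenever $F(\cdot,\mu^*)$ is continuously differentiable near $\theta^*$ with a Hurwitz Jacobian. A locally Lipschitz $F$ can be truncated far from the region of interest. We do not assume that the noise is nondegenerate.

## 3 Main results

### 3.1 TD-learning with experience replay

To separate stability from initial convergence, we start at the solution.

**Algorithm 1.**

1. Set $\theta_0=\theta^*$. Fill the buffer with consecutive observations $O_{-N},\dots,O_{-1}$ of the chain $P_{\theta^*}$, started anywhere.
2. For $k=0,1,\dots$:
   - Draw $O_k\sim P_{\theta_k}(O_{k-1},\cdot)$ and discard $O_{k-N}$. The buffer now has empirical law $\beta_k=\frac1N\sum_{j=k-N+1}^k\delta_{O_j}$.
   - Draw $L$ independent samples from $\beta_k$, and let $\hat\nu_k$ be their empirical law.
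   - Set $\theta_{k+1}=\theta_k+\alpha F(\theta_k,\hat\nu_k)$.

The choice $N=1$ is online learning. Fix a continuous error measure $g$, such as $|\theta-\theta^*|$, and a level $r>g(\theta^*)$ for which $D=\{g\le r\}$ is compact. The exit time is

$$\tau=\min\{k:\ g(\theta_k)\ge r\}.$$

### 3.2 Analysis framework

We first consider the scaling

$$\alpha\to0,\qquad N\to\infty,\qquad \alpha N\to b\in[0,\infty),\qquad L\text{ fixed or }L\to\infty. \tag{2}$$

When $L\to\infty$ we write $L=\infty$ in limiting quantities, with $\infty\cdot0=0$. We also count online learning with $\alpha\to0$ as a case of (2). It has $(b,L)=(0,\infty)$, because its mini-batch coincides with its buffer.

Lim and Lee separate the deviation of the mini-batch from the buffer and the deviation of the buffer from stationarity. The following definition assigns a cost to each, in the rescaled time $t=\alpha k$.

**Definition 3.1.** A *path* on an interval $J$ is a triple $(\theta,m,\nu)$ with $\dot\theta=F(\theta,\nu)$ almost everywhere. Here $m$ and $\nu$ are measurable and $\mathcal P$-valued, and $m$ is also defined on the $b$ time units before $J$. Put $\bar m(t)=\frac1b\int_{t-b}^tm(s)\,ds$, or $\bar m=m$ if $b=0$. The *cost* of the path is

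$$S=\int_J\Big[I_{\theta(t)}(m(t))+L\,\mathrm{KL}\big(\nu(t)\,\|\,\bar m(t)\big)\Big]dt. \tag{3}$$

A path on $[0,T]$ *starts from rest* if $\theta(0)=\theta^*$ and $m=\mu^*$ before time $0$. Let $V_{b,L}(r)$ be the infimum of $S$ over all $T$ and all paths from rest with $g(\theta(T))\ge r$.

The functions $m$, $\bar m$ and $\nu$ describe the incoming data, the buffer and the mini-batches. Paths of zero cost solve the delay equation

$$\dot\theta(t)=F\Big(\theta(t),\ \frac1b\int_{t-b}^t\mu_{\theta(s)}\,ds\Big), \tag{4}$$

which reads $\dot\theta=F(\theta,\mu_\theta)$ when $b=0$.

**Assumption 3.2.** The only solution of (4) on $(-\infty,0]$ that stays in $D$ is the constant $\theta^*$.

In open loop, (4) is the usual mean differential equation. The assumption then holds for every compact $D$ in the basin of attraction of $\theta^*$, because attraction is uniform on such sets.

### 3.3 Bounds on noise

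Let $\theta^\alpha$ interpolate the points $(\alpha k,\theta_k)$ linearly. Let $m^\alpha$ and $\hat\nu^\alpha$ equal $\delta_{O_k}$ and $\hat\nu_k$ on $[\alpha k,\alpha(k+1))$, with $m^\alpha=\mu^*$ before time $-\alpha N$. We say that these *rescaled trajectories* converge if the first component converges uniformly and the other two converge weakly in $L^2$.

The next two lemmas show that (3) is the exact price of a fluctuation. Both hold under Assumptions 2.1 and 2.2 and the scaling (2), and both allow arbitrary initial buffers.

**Lemma 3.3.** Let $\theta_0\in D$, and let $E_\alpha$ be events determined by the first $\lceil T/\alpha\rceil$ steps. Suppose $\limsup-\alpha\log\mathbb P(E_\alpha)\le v<\infty$. Then, along a subsequence, there are outcomes in $E_\alpha$ whose rescaled trajectories converge to a path on $[0,T]$ of cost at most $v$.

**Lemma 3.4.** Let $(\theta,m,\nu)$ be a path from rest on $[0,T]$ with cost $S<\infty$. Suppose $\theta_0\to\theta^*$ and $m^\alpha\to\mu^*$ weakly on $[-b,0)$. Then, for every $\varepsilon>0$,

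$$\limsup\ -\alpha\log\mathbb P\Big(\sup_{t\le T}|\theta^\alpha(t)-\theta(t)|<\varepsilon\Big)\le S.$$

The proofs are in Appendices A.3 and A.4.

### 3.4 Exit time for small step-sizes

**Theorem 3.5.** Suppose Assumptions 2.1, 2.2 and 3.2 hold. Then $V_{b,L}(r)>0$. If $V_{b,L}$ is continuous at $r$, then under (2),

$$\alpha\log\tau\to V_{b,L}(r)\ \text{ in probability},\qquad \alpha\log\mathbb E\tau\to V_{b,L}(r).$$

The proof is in Appendix A.5. The function $V_{b,L}$ is nondecreasing with values in $[0,\infty]$, so continuity fails at no more than countably many levels.

### 3.5 Comparative analysis

The exponent of online learning is $V_{\rm on}=V_{0,\infty}$. In open loop, let $V_{\rm iid}(r)$ be the infimum of $\int\mathrm{KL}(\nu\|\mu)\,dt$ over solutions of $\dot\theta=F(\theta,\nu)$ that go from $\theta^*$ to $\{g\ge r\}$. This is the online exponent for independent observations with law $\mu$.

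**Corollary 3.6.** Under Assumptions 2.1, 2.2 and 3.2:

1. $V_{b,L}$ is nondecreasing in $L$. In particular, $V_{0,L}\le V_{\rm on}$.
2. In open loop, $V_{0,L}\le V_{b,L}\le V_{jb,L}$ for every integer $j\ge1$. In particular, $V_{b,\infty}\ge V_{\rm on}$.
3. In open loop with $L<\infty$, we have $V_{b,L}\le LV_{\rm iid}$. If $V_{\rm iid}$ is continuous at $r$, then $V_{b,L}(r)\to LV_{\rm iid}(r)$ as $b\to\infty$.

The proof is in Appendix A.6. By the first item, a buffer of size $o(1/\alpha)$ gives no gain in the exponent, even with feedback. By the second, doubling the buffer never lowers the exponent in open loop, and any loss relative to online learning is due to mini-batch sampling.

That loss can be severe. If the observations follow a deterministic cycle, then $I$ is infinite away from $\mu$. Hence $V_{\rm on}=\infty$, whereas $V_{b,L}=LV_{\rm iid}$ for every $b$ and every finite $L$.

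The following example makes the trade-off explicit. It is TD-learning with $\gamma=0$, rewards $\pm1$ and one constant feature.

**Proposition 3.7.** Let $\mathcal O=\{-1,1\}$, with switching probability $p\in(0,1/2]$. Let $F(\theta,o)=o-\theta$, $g(\theta)=|\theta|$ and $\sigma^2=(1-p)/p$. Then

$$V_{b,L}(r)\ \ge\ \frac{r^2}{1/L+\sigma^2\psi(b)},\qquad \psi(b)=\frac{2(b-1+e^{-b})}{b^2},\quad\psi(0)=1,$$

and the ratio of the two sides tends to $1$ as $r\to0$.

The proof is in Appendix A.7. For small $r$, the online exponent is about $r^2/\sigma^2$. A long buffer multiplies it by $L\sigma^2$, while a short buffer with $L=1$ and independent data halves it.

### 3.6 Exit time for long buffers and fixed step-sizes

We now assume open loop. When $\alpha N\to\infty$, the buffer hardly changes during an escape.

**Assumption 3.8.** For some $c_0>0$, the map $\theta\mapsto\theta+hF(\theta,m)$ is $(1-h\lambda)$-Lipschitz on $\mathbb R^d$ whenever $I(m)\le c_0$. Its fixed point is denoted by $\theta_m$.

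For tabular TD-learning with $h=1$, the Lipschitz constant is $1-(1-\gamma)\min_s m(s)$, where $m(s)$ is the mass of the transitions starting at $s$. So the assumption holds, for some $\lambda>0$, whenever $c_0$ is below the least rate of a law that omits a state. The same is true of tabular Q-learning, with state-action pairs in place of states.

Let $U(m,r)$ be the infimum of $\int\mathrm{KL}(\nu\|m)\,dt$ over solutions of $\dot\theta=F(\theta,\nu)$ that go from $\theta_m$ to $\{g\ge r\}$. If $\alpha$ is held fixed, use instead the recursion $\theta_{k+1}=\theta_k+\alpha F(\theta_k,\nu_k)$ and the cost $\alpha\sum_k\mathrm{KL}(\nu_k\|m)$. Define

$$W_\ell(r)=\inf_{I(m)\le c_0}\big[I(m)+\ell\,U(m,r)\big],\qquad W_\infty(r)=\inf\{I(m):\ I(m)\le c_0,\ g(\theta_m)\ge r\}.$$

**Theorem 3.9.** Suppose the system is open loop and Assumptions 2.1, 2.2 and 3.8 hold. Let $\alpha\le h$ be fixed or tend to $0$. Let $\alpha N\to\infty$, $L/\alpha\to\infty$ and $L/(\alpha N)\to\ell\in[0,\infty]$.

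1. If $\ell>0$, $W_\ell(r)<c_0$ and $W_\ell$ is continuous at $r$, then $N^{-1}\log\tau\to W_\ell(r)$ in probability.
2. If $\ell=0$ and $U(\mu,\cdot)$ is continuous at $r$, then $(\alpha/L)\log\tau\to U(\mu,r)$ in probability.

The proof is in Appendix A.8. In the first case, the cheapest failure has two stages. The buffer fills with a biased law $m$ at cost $NI(m)$, and the mini-batches then complete the escape at cost $(L/\alpha)U(m,r)$. In the second case, the exponent is that of independent sampling.

Our last result is non-asymptotic and needs only local contraction. Put

$$\mathcal E=\min\Big\{\frac L\alpha,\ \frac{N+1/\alpha}{t_{\rm mix}}\Big\}.$$

**Theorem 3.10.** Suppose the system is open loop, $P$ is irreducible and aperiodic, and Assumption 2.2 holds. Let $\alpha\le h$ and $N,L\ge1$.

1. There is $c>0$, depending only on $F,\mu,g,r$, such that for every integer $n\ge1$,
$$\mathbb P(\tau\le n)\le 3\cdot2^{|\mathcal O|}\,n\,e^{-c\mathcal E}.$$
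2. Suppose some $o$ has $P(o,o)\ge e^{-C_0/t_{\rm mix}}$. Suppose also that, from every point of $D$, at most $\lceil C_0/\alpha\rceil$ consecutive updates with $F(\cdot,o)$ reach $\{g\ge r\}$. Then, with $C$ depending only on $C_0$ and $\mu(o)$,
$$\mathbb E\tau\le C\,(N+t_{\rm mix}+1/\alpha)\,e^{C\mathcal E}.$$

The proof is in Appendix A.9.

### 3.7 Comparative analysis

Table 1 collects the exact exponents.

| Buffer size | Leading term of $\log\tau$ | Theorem |
|---|---|---|
| $N=1$ (classical case) | $V_{\rm on}/\alpha$ | 3.5 |
| $1\ll N\ll1/\alpha$ | $V_{0,L}/\alpha\le V_{\rm on}/\alpha$ | 3.5 |
| $N\sim b/\alpha$ | $V_{b,L}/\alpha$ | 3.5 |
| $1/\alpha\ll N\lesssim L/\alpha$ | $NW_\ell(r)$, with $\ell=\lim L/(\alpha N)$ | 3.9 |
| $N\gg L/\alpha$ | $(L/\alpha)\,U(\mu,r)$ | 3.9 |

*Table 1: Exit-time exponents for a fixed chain, under the hypotheses of each theorem.*

Combined with Markov's inequality and a union bound, the mean squared error bound of Lim and Lee (2024) keeps tabular TD-learning near its solution for about $\min\{L,N/t_{\rm mix}\}^{1/2}$ steps. Theorem 3.10 makes this exponential, over the same range $\alpha\in(0,1)$.

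Theorem 3.10 also separates replay from online learning at the same step-size. For fixed $r<1$, the example of Proposition 3.7 satisfies both parts with constants independent of $p$. If $\alpha t_{\rm mix}\ge1$, online learning exits after $O(t_{\rm mix})$ steps on average. With $N\ge Lt_{\rm mix}/\alpha$, replay lasts $\Omega(e^{cL/\alpha})$ steps, however large $L$ is.

## 4 Conclusion

We have determined the exponential rate at which experience replay delays the loss of a solution, in terms of the step-size, the buffer size and the mini-batch size. The analysis is limited to finitely many transitions, isolated solutions and behavior policies that vary continuously, which excludes $\varepsilon$-greedy feedback. For buffers much longer than $1/\alpha$, the exact exponent under feedback remains open.

## A Appendix

### A.1 Notations

$\mathrm{KL}$ is relative entropy, $\|\cdot\|_1$ is the $\ell_1$ norm, $\delta_o$ is the point mass at $o$, and $e_s$ is a standard basis vector. Inequalities between vectors are entrywise. We abbreviate $V_{b,L}$ to $V$ and write $V(r\pm)$ for its one-sided limits. A superscript $\alpha$ turns a sequence of measures into a step function, as in Section 3.3.

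### A.2 Technical lemmas

**Lemma A.1** (standard; see Dupuis and Ellis, 1997). Relative entropy is jointly convex, is jointly lower semicontinuous under weak convergence, and obeys the chain rule. It satisfies Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$. For every event $E$,

$$-\log\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(E)}. \tag{5}$$

**Lemma A.2** (Dembo and Zeitouni, 1998, Section 3.1). Let $\beta$ be the empirical law of $N$ consecutive steps of a finite irreducible chain. Uniformly in the initial state, for closed $A\subseteq\mathcal P$ and open $G\subseteq\mathcal P$,

$$\limsup\tfrac1N\log\mathbb P(\beta\in A)\le-\inf_AI,\qquad \liminf\tfrac1N\log\mathbb P(\beta\in G)\ge-\inf_GI.$$

Moreover, $I$ is the Legendre transform of the map that sends $f$ to the logarithm of the Perron eigenvalue of $P\,\mathrm{diag}(e^f)$.

**Lemma A.3** (Paulin, 2015, McDiarmid's inequality for Markov chains). Let $Z=\sum_jw_j1\{O_j\in A\}$, where $0\le w_j\le w$ and $\sum_jw_j=1$. For any initial law,

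$$\mathbb P(|Z-\mathbb EZ|\ge x)\le2\exp\Big(-\frac{2x^2}{9wt_{\rm mix}}\Big).$$

Also $|\mathbb EZ-\mu(A)|\le2wt_{\rm mix}$, since the distance to $\mu$ after $jt_{\rm mix}$ steps is at most $2^{-j}$.

**Lemma A.4.** A sequence of paths that stay in $D$ on a common compact interval has a subsequence converging to a path. The cost of the limit is at most the lower limit of the costs. The same holds, locally, for intervals increasing to $(-\infty,0]$.

*Proof.* Use the Arzelà–Ascoli theorem for $\theta$ and weak compactness for $m$ and $\nu$. The differential equation passes to the limit because $F$ is linear in $\nu$.

The second term of (3) is lower semicontinuous by Lemma A.1, applied to the measures $\nu(t)\,dt$ and $\bar m(t)\,dt$. In the first term, (1) lets us replace $\theta$ by its limit. The resulting functional of $m$ is convex and, by Fatou's lemma, strongly lower semicontinuous. It is therefore weakly lower semicontinuous. A diagonal argument gives the last claim. ∎

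**Lemma A.5.** Fix $m\in\mathcal P$. Suppose two solutions $\theta,\tilde\theta$ driven by the same $\nu$ stay in a set on which $x\mapsto x+hF(x,m)$ is $(1-h\lambda)$-Lipschitz. Then

$$|\theta(t)-\tilde\theta(t)|\le|\theta(s)-\tilde\theta(s)|\exp\Big(-\lambda(t-s)+\Lambda\int_s^t\|\nu-m\|_1\Big).$$

The same holds for the recursion with step-size $\alpha\le h$.

*Proof.* For $a\le h$, the map $x\mapsto x+aF(x,m)$ is a convex combination of the identity and the given map, so it is $(1-a\lambda)$-Lipschitz. Replacing $m$ by $\nu$ adds at most $a\Lambda\|\nu-m\|_1$ to this constant. Multiply over steps, or let $a\to0$ and use Grönwall's inequality. ∎

**Lemma A.6.** Under Assumption 3.2, every path on $(-\infty,0]$ that stays in $D$ and has $g(\theta(0))\ge r$ costs at least $V(r-)$.

*Proof.* Let the cost be $S<\infty$. The cost on $(-\infty,t]$ tends to $0$ as $t\to-\infty$. By Lemma A.4, every limit of the correspondingly shifted paths has zero cost, so it is constant by Assumption 3.2. Thus $\theta(t)\to\theta^*$.

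By (1), $\int_{t-1}^tI_{\theta^*}(m)\to0$. Since $I_{\theta^*}$ is lower semicontinuous on a compact set and vanishes only at $\mu^*$, we get $\int_{t-1}^t\|m-\mu^*\|_1\to0$. The same follows for $\bar m$, and then for $\nu$ by Pinsker's inequality. Choose $T_0$ such that, for all $t\le-T_0$,

$$|\theta(t)-\theta^*|\le\rho/2,\qquad \Lambda\int_{t-1}^t\|\nu-\mu^*\|_1\le\lambda/2.$$

For large $T$, define a path $(\tilde\theta,\tilde m,\tilde\nu)$ that starts from rest at time $-T$. Take $\tilde m=m$ after $-T$. Let $\tilde\nu$ be the window average of $\tilde m$ on $[-T,-T+b]$, and let $\tilde\nu=\nu$ afterwards. The window averages of $\tilde m$ and $m$ agree after $-T+b$. By (1), the new cost is therefore at most $S+\Lambda\int_{-T}^0|\tilde\theta-\theta|$.

As $T\to\infty$, both $\theta$ and $\tilde\theta$ are within $o(1)$ of $\theta^*$ on $[-T,-T+b]$. On $[-T+b,-T_0]$, Lemma A.5 bounds their distance by $o(1)\,e^{-\lambda(t+T-b)/2}$, which also keeps $\tilde\theta$ in the ball of radius $\rho$. On $[-T_0,0]$, Grönwall's inequality keeps the distance $o(1)$. The new path thus costs at most $S+o(1)$ and ends with $g\ge r-o(1)$. ∎

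### A.3 Proof of Lemma 3.3

Let $\mathbb Q=\mathbb P(\cdot\mid E_\alpha)$, so that $\mathrm{KL}(\mathbb Q\|\mathbb P)=-\log\mathbb P(E_\alpha)$. Reveal the observations and the individual mini-batch samples in the order in which they are drawn. Under $\mathbb Q$, let $q_k$ be the conditional law of $O_k$ given the past. Let $\nu_k$ be the average of the $L$ successive conditional laws of the samples at step $k$. Put $\zeta_k=\delta_{O_{k-1}}\otimes q_k$. The chain rule and convexity give

$$-\alpha\log\mathbb P(E_\alpha)\ge\mathbb E_{\mathbb Q}\,\alpha\sum_{k<\lceil T/\alpha\rceil}\Big[\mathrm{KL}(\zeta_k\|\delta_{O_{k-1}}\otimes P_{\theta_k})+L\,\mathrm{KL}(\nu_k\|\beta_k)\Big]. \tag{6}$$

Under $\mathbb Q$, $\delta_{O_k}-q_k$ is a bounded martingale difference, and $\hat\nu_k-\nu_k$ is an average of $L$ such differences. Doob's inequality gives, for $n\le T/\alpha$,

$$\mathbb E_{\mathbb Q}\max_n\Big\|\alpha\sum_{k\le n}(\delta_{O_k}-q_k)\Big\|_1^2=O(\alpha),\qquad \mathbb E_{\mathbb Q}\max_n\Big\|\alpha\sum_{k\le n}(\hat\nu_k-\nu_k)\Big\|_1^2=O(\alpha/L). \tag{7}$$

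The curves $\theta^\alpha$ are uniformly bounded and uniformly Lipschitz on $[0,T]$. Hence $(\theta^\alpha,m^\alpha,\beta^\alpha,\zeta^\alpha,\nu^\alpha,\hat\nu^\alpha)$ lies in a fixed compact metrizable space. Pass to a subsequence converging in law, and use Skorokhod's representation to make the convergence almost sure. The limit has the following properties.

- By (7), $\hat\nu=\nu$, and both marginals of $\zeta(t)$ equal $m(t)$.
- We have $\beta=\bar m$. For $b>0$, this holds because $\beta^\alpha$ averages $m^\alpha$ over a window of length $\alpha N\to b$. For $b=0$, it holds because $\int_0^t(\beta^\alpha-m^\alpha)=O(\alpha N)$.
- We have $\dot\theta=F(\theta,\nu)$, and the reference measures in the first term of (6) converge weakly to $m\otimes P_\theta$.

So $(\theta,m,\nu)$ is a random path. Lower semicontinuity, Fatou's lemma and the definition of $I_\theta$ turn (6) into $\mathbb ES\le v$. If $L\to\infty$, the inequality holds with every finite weight in place of $L$, which forces $\nu=\bar m$. If $N=1$, then $\hat\nu_k=\beta_k$, with the same conclusion.

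Choose a sample point at which the convergence holds and $S\le v$. The approximating trajectories come from outcomes in $E_\alpha$, since $\mathbb Q(E_\alpha)=1$. ∎

### A.4 Proof of Lemma 3.4

*Approximating the path.* Fix $\eta\in(0,1)$. Cut $[0,T]$ into intervals $J_i$ of equal length $\Delta\le\eta$, with left endpoints $t_i$. Let $m_i,u_i,\nu_i$ be the averages of $m,\bar m,\nu$ over $J_i$. By convexity and (1),

$$\Delta\sum_i\big[I_{\theta(t_i)}(m_i)+L\,\mathrm{KL}(\nu_i\|u_i)\big]\le S+O(\Delta). \tag{8}$$

Let $\zeta_i$ attain $I_{\theta(t_i)}(m_i)$, and put $\tilde\zeta_i=(1-\eta)\zeta_i+\eta\,\mu^*\otimes P_{\theta^*}$. Both marginals of $\tilde\zeta_i$ equal $\tilde m_i=(1-\eta)m_i+\eta\mu^*$. Thus $\tilde\zeta_i=\tilde m_i\otimes\tilde P_i$, where $\tilde P_i$ has the same support as $P_\theta$ and stationary law $\tilde m_i$.

Let $\tilde m$ equal $\tilde m_i$ on $J_i$ and $\mu^*$ before time $0$, and let $\tilde u$ be its window average. On $J_i$,

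$$\tilde u=(1-\eta)u_i+\eta\mu^*+O(\Delta),$$

with no remainder if $b=0$. Since $\mu^*>0$, we can take $\Delta$ so small that $\tilde u\ge(1-\eta)u_i+\eta\mu^*/2$ on each $J_i$.

*Changing the measure.* Define $\mathbb Q$ as follows. When $\alpha k\in J_i$, draw $O_k$ from $\tilde P_i(O_{k-1},\cdot)$, and draw the mini-batch samples independently from

$$p_k=\begin{cases}\beta_k+(1-\eta)(\nu_i-u_i)&\text{if }\beta_k\ge(1-\eta)u_i,\\ \beta_k&\text{otherwise.}\end{cases}$$

In the first case, $\beta_k=(1-\eta)u_i+\eta q$ and $p_k=(1-\eta)\nu_i+\eta q$ for the same $q\in\mathcal P$. Joint convexity therefore gives, in both cases,

$$\mathrm{KL}(p_k\|\beta_k)\le\mathrm{KL}(\nu_i\|u_i). \tag{9}$$

If $L=\infty$, then $\nu_i=u_i$, so the mini-batch law is unchanged and contributes no entropy.

*Following the path.* Under $\mathbb Q$, the ergodic theorem for finite irreducible chains and the hypothesis on the initial buffer give $\beta^\alpha(t)\to\tilde u(t)$ in probability for almost every $t$. At such $t$, the first case above applies with probability tending to one. By the martingale bound in (7), $\hat\nu^\alpha$ converges weakly, in probability, to the function given on $J_i$ by

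$$\tilde\nu=\tilde u+(1-\eta)(\nu_i-u_i)=\nu_i+O(\eta).$$

For $N=1$, this convergence follows directly from $\hat\nu^\alpha=m^\alpha$.

Hence $\theta^\alpha$ converges uniformly, in probability, to the solution $\tilde\theta$ driven by $\tilde\nu$ from $\theta^*$. As $\eta\to0$, we have $\tilde\nu\to\nu$ weakly, so $\tilde\theta\to\theta$ uniformly. For small $\eta$, the event in the lemma therefore has $\mathbb Q$-probability tending to one.

*Computing the entropy.* The chain rule, the ergodic theorem and (9) give

$$\limsup\alpha\,\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_i\int_{J_i}\mathrm{KL}\big(\tilde\zeta_i\|\tilde m_i\otimes P_{\tilde\theta(t)}\big)dt+\Delta\sum_iL\,\mathrm{KL}(\nu_i\|u_i).$$

By convexity, (1) and (8), the right side is at most $S+O(\eta+\sup|\tilde\theta-\theta|)$. Apply (5) and let $\eta\to0$. ∎

### A.5 Proof of Theorem 3.5

The iterate and the ordered buffer together form a Markov chain. We call this pair the *configuration*.

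*Positivity.* Suppose $V(r)=0$. Take paths from rest whose costs tend to $0$, and stop each when it first reaches $g=r$. Shift them to end at time $0$ and extend them backward at rest. Lemma A.4 yields a zero-cost path on $(-\infty,0]$ that stays in $D$ and ends at $g=r$. This contradicts Assumption 3.2.

*Lower bound on $\tau$.* Fix $v<V(r-)$. There is a $T$ such that every path on $[0,T]$ that stays in $D$ and ends at $g\ge r$ costs more than $v$. Otherwise Lemma A.4 would produce a path contradicting Lemma A.6.

Put $K=\lceil T/\alpha\rceil$. For small $\alpha$ and every initial configuration, the probability of exiting exactly at step $K$ is at most $e^{-v/\alpha}$. Indeed, a sequence of counterexamples would give, by Lemma 3.3, a path excluded by the choice of $T$. The Markov property at step $k-K$ now gives $\mathbb P(\tau=k)\le e^{-v/\alpha}$ for all $k>K$.

Next, $\mathbb P(\tau\le K)\to0$. The rescaled initial buffer converges weakly to $\mu^*$ in probability. If the claim failed, conditioning on such buffers and applying Lemma 3.3 with $v=0$ would give a zero-cost path from rest that reaches $g\ge r$. But this path is constant by Grönwall's inequality, because $\theta\mapsto\mu_\theta$ is locally Lipschitz.

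A union bound gives $\mathbb P(\tau\le e^{(v-\delta)/\alpha})\to0$ for every $\delta>0$.

*Upper bound on $\tau$.* Assume $V(r+)<\infty$ and fix $\delta>0$. Choose a path from rest on $[0,T_2]$ with $g(\theta(T_2))>r$ and cost at most $V(r+)+\delta$.

Identify a configuration with its iterate and its rescaled data on the last $b$ time units. There is an open neighborhood $\mathcal U$ of $(\theta^*,\mu^*)$ with the following property. For small $\alpha$ and every configuration in $\mathcal U$, exit occurs within $\lceil T_2/\alpha\rceil$ steps with probability at least $e^{-(V(r+)+2\delta)/\alpha}$. If there were none, counterexamples in shrinking neighborhoods would contradict Lemma 3.4.

By Lemma A.4 and Assumption 3.2, there is a $T_1$ such that every zero-cost path staying in $D$ on $[0,T_1]$ ends in $\mathcal U$. Apply Lemma 3.3 with $v=0$. It shows that, for small $\alpha$ and any configuration, with probability at least $1/2$ the process has either exited or lies in $\mathcal U$ at step $\lceil T_1/\alpha\rceil$.

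So each block of $\lceil T_1/\alpha\rceil+\lceil T_2/\alpha\rceil$ steps contains an exit with conditional probability at least $\frac12e^{-(V(r+)+2\delta)/\alpha}$. Therefore $\limsup\alpha\log\mathbb E\tau\le V(r+)$. Markov's inequality and the lower bound give both limits at a continuity point. ∎

### A.6 Proof of Corollary 3.6

The first item is immediate from (3).

For the second, take a path from rest for the window $jb$, and put $\tilde m(t)=\frac1j\sum_{i=0}^{j-1}m(t-ib)$. The $b$-average of $\tilde m$ equals the $jb$-average of $m$. Convexity and $I(\mu)=0$ give $\int_0^TI(\tilde m)\le\int_0^TI(m)$. Keeping $\nu$ and $\theta$ shows that $V_{b,L}\le V_{jb,L}$. The choice $\tilde m=\bar m$ shows in the same way that $V_{0,L}\le V_{b,L}$.

For the third, taking $m\equiv\mu$ gives the inequality. Now suppose $V_{b_n,L}(r)<v<\infty$ along a sequence $b_n\to\infty$. Take paths of cost below $v$, and stop, shift and extend them as in the positivity proof. Convexity gives $I(\bar m(t))\le v/b_n$, so $\bar m\to\mu$ uniformly. As in Lemma A.4, a subsequence of $(\theta,\nu)$ converges to a solution on $(-\infty,0]$ that stays in $D$, ends at $g=r$, and has $L\int\mathrm{KL}(\nu\|\mu)\le v$.

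The proof of Lemma A.6 applies unchanged with $b=0$ and with $I$ replaced by the function that is $0$ at $\mu$ and $\infty$ elsewhere. It gives $LV_{\rm iid}(r-)\le v$. ∎

### A.7 Proof of Proposition 3.7

For $f(o)=zo$, the Perron eigenvalue in Lemma A.2 is $(1-p)\cosh z+\sqrt{(1-p)^2\sinh^2z+p^2}$. Its logarithm is even in $z$. Since $\sigma^2\ge1$, its logarithmic derivative at $z\ge0$ satisfies

$$\frac{\sigma^2\sinh z}{\sqrt{1+\sigma^4\sinh^2z}}\le\sigma^2\tanh z\le\sigma^2z,$$

with asymptotic equality as $z\to0$. So a law $m$ with mean $x$ has $I(m)\ge x^2/(2\sigma^2)$. If the means of $\nu$ and $\bar m$ differ by $y$, Pinsker's inequality gives $\mathrm{KL}(\nu\|\bar m)\ge y^2/2$. Both bounds are asymptotic equalities as the means tend to $0$.

Along a path from rest,

$$\theta(T)=\int_0^T\big[w(s)\,x(T-s)+e^{-s}y(T-s)\big]ds,\qquad w(s)=\frac1b\int_{\max(s-b,0)}^se^{-t}dt,$$

with $w(s)=e^{-s}$ if $b=0$. Direct integration gives $\int_0^\infty w^2=\psi(b)/2$. By the Cauchy–Schwarz inequality,

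$$\theta(T)^2\le\Big(\frac{\sigma^2\psi(b)}2+\frac1{2L}\Big)\int_0^T\Big(\frac{x^2}{\sigma^2}+Ly^2\Big)dt\le\Big(\sigma^2\psi(b)+\frac1L\Big)S.$$

This is the lower bound. Conversely, take $x(T-s)=a\sigma^2w(s)$ and $y(T-s)=ae^{-s}/L$, with $a=O(r)$ chosen so that $\theta(T)=r$. These choices give equality in the Cauchy–Schwarz inequality on $[0,T]$. Let $r\to0$ and then $T\to\infty$. ∎

### A.8 Proof of Theorem 3.9

In open loop we may condition on all observations, after which only the mini-batches are random. When $\alpha$ is fixed, solutions and integrals below refer to the recursion, and times are multiples of $\alpha$.

**Lemma A.7.** Suppose $L/\alpha\to\infty$, and the mini-batches are drawn from deterministic laws with $\max_{k\le T/\alpha}\|\beta_k-m\|_1\to0$. Then Lemmas 3.3 and 3.4 hold with the factor $\alpha/L$ in front of the logarithm and with the cost $\int\mathrm{KL}(\nu\|m)\,dt$. In Lemma 3.4, the solution may start at any point to which $\theta_0$ converges.

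*Proof.* In Appendix A.3, delete the observation terms and divide (6) by $L$. The second bound in (7) still tends to $0$. In Appendix A.4, delete the observation terms and take $u_i=m$, with $\Delta=\alpha$ if $\alpha$ is fixed. The condition $\beta_k\ge(1-\eta)m$ then holds eventually for all $k$, and $p_k\to(1-\eta)\nu_i+\eta m$. The rest of both proofs is unchanged. ∎

*Item 1, lower bound.* Fix $v<W_\ell(r)$, and then $\varepsilon>0$ with $v<W_\ell(r-\varepsilon)$. Let $K=\lceil T/\alpha\rceil$, which is $o(N)$. We claim that if $T$ is large, then eventually $\mathbb P(\tau=k)\le e^{-vN}$ for all $k>K$.

Suppose this fails along a sequence. The law $\beta_{k-K}$ takes at most $(N+1)^{|\mathcal O|}$ values, so for one value $\beta$,

$$\mathbb P(\beta_{k-K}=\beta)\;p_N\ge e^{-vN-o(N)}.$$

Here $p_N$ is the largest conditional probability of $\{\tau=k\}$ given the observations and the mini-batches before step $k-K$, subject to $\beta_{k-K}=\beta$. Pass to a subsequence with $\beta\to m$. Lemma A.2 gives $I(m)\le v<c_0$ and

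$$\limsup-\tfrac1N\log p_N\le v-I(m).$$

The buffer law changes by at most $2K/N$ during the last $K$ steps. Lemma A.7 therefore yields a solution on $[0,T]$ from $D$ to $\{g\ge r\}$ with $\ell\int\mathrm{KL}(\nu\|m)\le v-I(m)$. If $\ell=\infty$, this means $\nu\equiv m$.

Run the same $\nu$ from $\theta_m$. By Lemma A.5 and Pinsker's inequality, the two endpoints differ by at most

$$C\exp\big(-\lambda T+\Lambda\sqrt{2Tc_0/\ell}\big).$$

The constant $C$ does not depend on $m$ or $T$, since $D$ and the points $\theta_m$ are bounded. The first endpoint lies within one step of $D$, and $g$ is uniformly continuous on bounded sets. So for large $T$ the second endpoint has $g\ge r-\varepsilon$. This gives $W_\ell(r-\varepsilon)\le v$, a contradiction, and proves the claim.

Also $\mathbb P(\tau\le K)\to0$, by $\beta_0\to\mu$ and Lemma A.7 with zero cost. A union bound completes the lower bound.

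*Item 1, upper bound.* Fix $\delta>0$. By continuity, choose $m$ and a solution from $\theta_m$ to $\{g>r\}$ with $I(m)+\ell\int\mathrm{KL}(\nu\|m)\le W_\ell(r)+\delta$. Precede $\nu$ by a long period in which $\nu=m$. This adds no cost, and by Lemma A.5 the resulting control carries every point of $D$ into $\{g>r\}$.

By Lemma A.7 and compactness of $D$, there is an open neighborhood $G$ of $m$ with the following property. For large $N$, whenever the buffer law is in $G$, exit occurs within $O(1/\alpha)$ steps with probability at least $\exp(-N[\ell\int\mathrm{KL}(\nu\|m)+\delta])$. For $\ell=\infty$ we have $\nu\equiv m$, and this probability tends to one by the zero-cost case of Lemma A.7.

By Lemma A.2, the buffer law lies in $G$ after $N$ further steps with conditional probability at least $e^{-N(I(m)+\delta)}$. Repeating these trials gives $\mathbb E\tau\le2Ne^{N(W_\ell(r)+3\delta)}$. Markov's inequality finishes the item.

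*Item 2.* Fix a constant $A$. Since $N\gg L/\alpha$, Lemma A.2 and a union bound show that, with probability tending to one, all buffer laws up to time $e^{AL/\alpha}$ are within $o(1)$ of $\mu$. Condition on such observations, and apply the two mini-batch estimates above with $m=\mu$ up to that time.

For $v<U(\mu,r)$ and large $T$, the first estimate gives $\mathbb P(\tau=k)\le e^{-vL/\alpha}$ for $k>K$, with $v$ replacing $c_0/\ell$ in the comparison of endpoints. If $U(\mu,r)<\infty$, the second shows that each block of $O(1/\alpha)$ steps contains an exit with conditional probability at least $e^{-(U(\mu,r)+\delta)L/\alpha}$. Since $A$ is arbitrary and $\log(1/\alpha)=o(L/\alpha)$, the item follows. ∎

### A.9 Proof of Theorem 3.10

*Item 1.* Decrease $\rho$ so that $g<r$ on the ball $|\theta-\theta^*|\le\rho$. Let $M$ be the maximum of $|F(\theta,o)|$ over this ball and all $o$. Contraction implies $M\ge\lambda\rho$. Put

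$$\varepsilon=\frac{\lambda\rho}{4M},\qquad \kappa=\min\Big\{h,\ \frac{\rho}{4M},\ \frac{\varepsilon}{\Lambda}\Big\},\qquad B=\max\{1,\lfloor\kappa/\alpha\rfloor\}\ge\frac{\kappa}{2\alpha}.$$

Divide time into blocks of $B$ steps. Call a block *good* if the average $\bar\nu$ of $\hat\nu_k$ over it satisfies $\|\bar\nu-\mu\|_1\le\varepsilon$.

Suppose a good block starts at step $k$ with $|\theta_k-\theta^*|\le\rho/2$. The iterates $\theta_k,\dots,\theta_{k+B-1}$ stay within $\kappa M\le\rho/4$ of $\theta_k$. Replacing them by $\theta_k$ in the updates, and using $\alpha B\le h$, gives

$$|\theta_{k+B}-\theta^*|\le(1-\alpha B\lambda)\frac\rho2+\alpha B\,(M\varepsilon+\Lambda\kappa M)\le\frac\rho2.$$

So there is no exit while all blocks are good.

Let $\bar\beta$ be the block average of $\beta_k$. In a bad block, some $A\subseteq\mathcal O$ has $(\bar\nu-\bar\beta)(A)>\varepsilon/4$ or $(\bar\beta-\mu)(A)>\varepsilon/4$. Given the observations, the $BL$ samples are independent, so Hoeffding's inequality bounds the probability of the first event by $e^{-BL\varepsilon^2/8}$.

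For the second event, $\bar\beta(A)$ is a weighted average of indicators with weights at most $1/N'$, where $N'=\max\{N,B\}$. If $N'\ge16t_{\rm mix}/\varepsilon$, its bias is at most $\varepsilon/8$, and Lemma A.3 bounds the probability by

$$2\exp\Big(-\frac{\varepsilon^2N'}{288\,t_{\rm mix}}\Big).$$

For smaller $N'$ this expression exceeds $1$, so the bound still holds.

Finally, $BL\ge\kappa L/(2\alpha)$ and $N'\ge\kappa(N+1/\alpha)/4$. A union bound over the sets $A$ and at most $n$ blocks proves the item.

*Item 2.* Put $K=\lceil C_0/\alpha\rceil$. There are two ways to exit from an arbitrary configuration.

The first uses the buffer. After $t_{\rm mix}\lceil\log_2(2/\mu(o))\rceil$ steps, the chain is at $o$ with probability at least $\mu(o)/2$. It then stays there for $N+K$ steps with probability at least $e^{-C_0(N+K)/t_{\rm mix}}$. The last $K$ updates use only $o$, so exit occurs.

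The second uses the mini-batches, and is available when $N\ge C_1(t_{\rm mix}+1/\alpha)$ for a large enough $C_1$. By Lemma A.3, after $N$ steps the buffer gives $o$ mass at least $\mu(o)/2$ with probability at least $1/2$. Since $K/N\le\mu(o)/4$, this mass stays at least $\mu(o)/4$ for $K$ more steps. All $LK$ samples drawn in that period equal $o$ with probability at least $(\mu(o)/4)^{LK}$, and again exit occurs.

If $N<C_1(t_{\rm mix}+1/\alpha)$, then $(N+1/\alpha)/t_{\rm mix}\le(2C_1+1)L/\alpha$, so the first way already has exponent $O(\mathcal E)$. In every case, a trial of length $O(N+t_{\rm mix}+1/\alpha)$ succeeds with probability at least $C^{-1}e^{-C\mathcal E}$. Repeating the trial proves the item. ∎
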